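# The Inverse Singular Value Problem for Weighted Automata and an Application to the Szegő Equation on a Free Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which singular values a weighted finite automaton (WFA) can have. A function computed by a WFA has a Hankel matrix $H$ and, for each letter $\sigma$, a shifted Hankel matrix $H_\sigma$. Spectral methods build automata from these matrices, and their singular values constrain one another. For square-summable rational functions over any finite alphabet we obtain: (1) a necessary and sufficient condition for given lists to be the singular values of $H$ and the $H_\sigma$, for real or complex weights and arbitrary multiplicities; (2) for generic lists, a description of all functions that share them; and (3) an explicit global solution of the cubic Szegő equation on a free group when the initial value is such a function. This solution preserves the number of states and all the singular values.

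The condition in (1) consists of Horn's inequalities, one positivity condition, and the connectedness of a finite graph. Over a one-letter alphabet the three results reduce to the finite-rank case of theorems of Gérard and Grellier.

## 1 Introduction

This paper concerns an inverse problem for the invariants that Balle, Panangaden and Precup [1] attached to a weighted automaton. They use the singular values of the Hankel matrix $H(p,s)=f(ps)$ to define a canonical form, the singular value automaton (SVA), and to bound the error of its truncation. The transitions of the SVA are read off the shifted matrices $H_\sigma(p,s)=f(p\sigma s)$, as in spectral learning [3]. Which singular values can $H$ and the $H_\sigma$ have together, and how much of $f$ do they determine?

We work with square-summable rational functions, the class for which the SVA exists [2]. Our contributions are the following.

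- A complete description of the lists of singular values that occur (Theorem 5).
- For generic lists, a description of the functions that realize them (Theorem 7).
- An explicit solution of the cubic Szegő equation on a free group, for square-summable rational initial values (Theorem 8).

On the way we characterize the weights of an SVA (Corollary 4), which addresses a question in the conclusion of [1].

The one-letter case is well understood. There the singular values of a finite-rank $H$ alone are unconstrained, and Megretskii, Peller and Treil [15] determined the spectra of self-adjoint Hankel operators. Gérard and Grellier saw that one should prescribe the singular values of $H$ and its shift together. They solved that problem for compact operators: the two lists interlace, runs of equal positive values have odd length, and generic lists are realized on tori [6, 7]. Their work grew out of the cubic Szegő equation on the circle, which they introduced and solved explicitly [5, 8]. Later work treats non-compact operators [9, 14] and matrix-valued symbols [16], still in one variable. From [14, 15] we take the idea of reducing an inverse problem to the stability of a contraction.

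For several letters, the closest work we know is Krämer's [13] on singular values of tensor trains, that is, of functions on strings of one fixed length. He reduces their feasibility to coupled eigenvalue problems for sums of Hermitian matrices, and our equations (3) are a stationary version of his. A tensor train has no cycles, so every solution of his equations yields a tensor. For an automaton a solution may fail to yield a function with the prescribed singular values, and the set of realizable lists is not closed. Deciding when this failure can be avoided is the main task below. To our knowledge, neither this problem nor the Szegő equation on a non-abelian free group has been studied before.

Section 2 collects background. Section 3 encodes rational functions by finite matrix equations, and Section 4 solves the inverse problem. Section 5 treats the Szegő equation. Section 6 discusses special cases and absolute convergence, and Section 7 concludes. Appendix A proves the refinements of Horn's inequalities that we need.

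## 2 Background

### 2.1 Notation for Matrices

Weights lie in $\mathbb K\in\{\mathbb R,\mathbb C\}$, and $M^*$ is the conjugate transpose of $M$. Over $\mathbb R$, "Hermitian" means symmetric and "unitary" means orthogonal. All projections are orthogonal, and $\mathbf e_j$ is a coordinate vector. A *list* is a finite non-increasing sequence of reals.

If $E,F$ are projections with $FM=ME$, then also $M^*F=EM^*$. Hence

$$FM=ME\quad\Longrightarrow\quad E\text{ commutes with }M^*M\text{ and }F\text{ commutes with }MM^*.\tag{1}$$

### 2.2 Weighted Automata and Their Spectral Data

Let $\Sigma$ have $k\ge1$ letters, and let $\varepsilon$ be the empty string. For matrices $M_\sigma$ and $w=w_1\cdots w_m$, write $M_w=M_{w_1}\cdots M_{w_m}$. A WFA $\langle\alpha,\beta,\{A_\sigma\}\rangle$ computes the *rational* function $f(w)=\alpha^*A_w\beta$. The least number of states needed is the *rank* of $f$, which equals the rank of $H$.

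Let $\ell^2_{\mathcal R}$ be the space of square-summable rational functions. A rational $f$ lies in $\ell^2_{\mathcal R}$ exactly when $H$ is a bounded operator [2, Theorem 3.3]. An SVA for $f$ is a WFA such that, for some reduced SVD $H=UDV^*$, the vector $\alpha^*A_p$ is row $p$ of $UD^{1/2}$ and $A_s\beta$ is column $s$ of $D^{1/2}V^*$.

Let $f\in\ell^2_{\mathcal R}$ have rank $n\geq1$. Its *spectral data* are the list $\lambda$ of squared singular values of $H$ and the lists $\mu^\sigma$ of squared singular values of the $H_\sigma$. Each $\mu^\sigma$ is padded with zeros to length $n$.

### 2.3 Sums of Hermitian Matrices

Put $\Sigma_0=\{0\}\sqcup\Sigma$. A *system* of size $n$ consists of lists $\lambda$ and $\mu^i$ ($i\in\Sigma_0$) of length $n$ that satisfy the *trace identity* $\sum_j\lambda_j=\sum_{i,j}\mu^i_j$. A *solution* is a tuple of Hermitian matrices $P_i$ with spectra $\mu^i$ whose sum has spectrum $\lambda$. It is *irreducible* if no proper nonzero subspace of $\mathbb C^n$ is invariant under all the $P_i$.

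For $I=\{i_1<\dots<i_r\}$, let $s_I$ be the Schur function of the partition $(i_r-r,\dots,i_1-1)$. A *Horn tuple* consists of subsets $J,I_i\subset\{1,\dots,n\}$ of a common size $0<r<n$ such that $s_J$ occurs in $\prod_is_{I_i}$. Its *Horn inequality* is

$$\sum_{j\in J}\lambda_j\le\sum_{i\in\Sigma_0}\sum_{j\in I_i}\mu^i_j.\tag{2}$$

These tuples can also be generated by Horn's recursion [12]. A system is *strict* if all its Horn inequalities hold strictly. In particular, every system of size one is strict.

**Theorem 1** (see [4, 11]).

(a) *A system has a complex solution if and only if its Horn inequalities hold.*

(b) *If (2) is an equality, every complex solution is an orthogonal direct sum of a solution for the sublists indexed by $J,I_i$ and a solution for the complementary sublists.*

(c) *A strict system has a real irreducible solution.*

Part (a) is Klyachko's theorem. We need (b) and (c) for lists with repeated entries, so Appendix A includes their proofs.

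## 3 The Core of a Rational Function

A *core* of dimension $n$ is a tuple $(C,\{T_\sigma\},x,y)$ of $n\times n$ matrices and two vectors, with $C$ invertible, such that

$$C^*C=xx^*+\sum_\sigma T_\sigma^*T_\sigma,\qquad CC^*=yy^*+\sum_\sigma T_\sigma T_\sigma^*.\tag{3}$$

It computes the function

$$f(w)=x^*C^{-1}T_{w_1}C^{-1}\cdots T_{w_m}C^{-1}y.\tag{4}$$

For unitary $X,Y$, the *equivalent* core $(X^*CY,\{X^*T_\sigma Y\},Y^*x,X^*y)$ computes the same function.

A *detached part* of a core is a pair of projections $(E,F)$ with

$$FC=CE,\qquad FT_\sigma=T_\sigma E\ \ (\sigma\in\Sigma),\qquad Ex=0,\qquad Fy=0.$$

The core is *connected* if its only detached part is $(0,0)$. Since $C$ is invertible, $E=0$ is equivalent to $F=0$.

**Theorem 2.** *Formula (4) is a bijection from equivalence classes of connected cores of dimension $n$ onto the functions of rank $n$ in $\ell^2_{\mathcal R}$. For a connected core, define matrices $U$ with rows $u_p$ and $V^*$ with columns $v_s$ by*

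$$u_\varepsilon C=x^*,\qquad u_{p\sigma}C=u_pT_\sigma,\qquad Cv_\varepsilon=y,\qquad Cv_{\sigma s}=T_\sigma v_s.\tag{5}$$

*Then $U^*U=V^*V=I$, $H=UCV^*$ and $H_\sigma=UT_\sigma V^*$.*

The main step is the following lemma.

**Lemma 3.** *For a connected core, $U^*U=V^*V=I$. Moreover, $\sum_{|w|=m}|f(w)|^2$ decays geometrically in $m$, uniformly over any compact set of connected cores.*

*Proof.* Put $R_\sigma=T_\sigma C^{-1}$, $q=(C^*)^{-1}x$, $G=CC^*$ and $\Psi(X)=\sum_\sigma R_\sigma^*XR_\sigma$. Then $u_p=q^*R_p$, and (3) becomes

$$\Psi(I)=I-qq^*,\qquad\sum_\sigma R_\sigma GR_\sigma^*=G-yy^*.$$

Thus $\sum_{|p|=m}u_p^*u_p=\Psi^m(I)-\Psi^{m+1}(I)$. So $\Psi^m(I)$ decreases to a limit $Q\succeq0$, with $\Psi(Q)=Q$ and $U^*U=I-Q$. We show that $Q$ gives a detached part.

We use a standard identity for fixed points of completely positive maps:

$$N:=\sum_\sigma(QR_\sigma-R_\sigma Q)^*(QR_\sigma-R_\sigma Q)=\Psi(Q^2)-Q^2-Qqq^*Q.$$

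Multiplying by $G$ and taking traces gives

$$\operatorname{tr}(GN)+\|G^{1/2}Qq\|^2+\|Qy\|^2=0.$$

Since $G\succ0$, we get $Qq=Qy=0$, and $Q$ commutes with every $R_\sigma$ and $R_\sigma^*$. Consequently $Q\Psi^m(I)=\Psi^m(Q)=Q$. In the limit $Q^2=Q$, so $Q$ is a projection.

Next let $Z=QG(I-Q)$. Because $Qy=0$, we have $Z=\sum_\sigma R_\sigma ZR_\sigma^*$. Iterating, $Z=\sum_{|w|=m}R_wZ(I-Q)R_w^*$. By Cauchy–Schwarz,

$$\|Z\|\le\|Z\|\,\big(\operatorname{tr}\Psi^m(I)\big)^{1/2}\big(\operatorname{tr}[(I-Q)\Psi^m(I)]\big)^{1/2}\longrightarrow0.$$

So $Q$ commutes with $G$. It follows that $E:=C^{-1}QC$ equals its adjoint $C^*Q(C^*)^{-1}$, and hence is a projection. We have $QC=CE$, $QT_\sigma=R_\sigma QC=T_\sigma E$ and $Ex=C^*Qq=0$. Thus $(E,Q)$ is a detached part, and $Q=0$.

The same argument for the connected core $(C^*,\{T_\sigma^*\},y,x)$ gives $V^*V=I$.

Finally, $f(w)=u_wy$, so $\sum_{|w|=m}|f(w)|^2\le\|y\|^2\|\Psi^m(I)\|$. Each connected core satisfies $\|\Psi^{m}(I)\|<1/2$ for all large $m$. This condition is open in the core and monotone in $m$, so one value $m_0$ serves on a compact set. Positivity of $\Psi$ then gives $\|\Psi^{jm_0}(I)\|\le2^{-j}$. ∎

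*Proof of Theorem 2.* Let $f\in\ell^2_{\mathcal R}$ have rank $n$. Let the columns of $U$ and $V$ be orthonormal bases of the ranges of $H$ and $H^*$. Every row or column of $H_\sigma$ is a row or column of $H$. So there are unique $C,T_\sigma,x,y$ with

$$H=UCV^*,\qquad H_\sigma=UT_\sigma V^*,\qquad\bar f=Vx,\qquad f=Uy.\tag{6}$$

Sort the rows of $H$ by the last letter of the prefix, and the columns by the first letter of the suffix. This gives

$$H^*H=\bar f\bar f^{\,*}+\sum_\sigma H_\sigma^*H_\sigma,\qquad HH^*=ff^*+\sum_\sigma H_\sigma H_\sigma^*,$$

which is (3). Comparing rows and columns in (6) gives (5), and hence (4). Other choices of $U,V$ give exactly the equivalent cores.

If $(E,F)$ is a detached part, then (5) gives $Ev_s=0$ by induction on $|s|$. The $v_s$ span $\mathbb K^n$, so the core is connected.

Conversely, start from a connected core and define $f,U,V$ by (4) and (5). Then $f(ps)=u_pCv_s$ and $f(p\sigma s)=u_pT_\sigma v_s$, so (6) holds. By Lemma 3, $U$ and $V$ have orthonormal columns. Thus $f$ is square-summable of rank $n$, and the first construction returns the given core. ∎

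**Corollary 4.** *Let $D$ be diagonal with positive non-increasing entries. A WFA $\langle\alpha,\beta,\{A_\sigma\}\rangle$ is an SVA with Hankel singular values $D$ if and only if*

$$D=\alpha\alpha^*+\sum_\sigma A_\sigma^*DA_\sigma=\beta\beta^*+\sum_\sigma A_\sigma DA_\sigma^*$$

*and no nonzero subspace orthogonal to $\alpha$ and $\beta$ is invariant under $D$ and all $A_\sigma,A_\sigma^*$.*

*Proof.* Apply Theorem 2 to $(D,\{D^{1/2}A_\sigma D^{1/2}\},D^{1/2}\alpha,D^{1/2}\beta)$. The displayed equations are (3). By (1), a detached part has $ED=DE$ and hence $F=E$. So detached parts correspond to the subspaces in the statement. ∎

The necessity of the two equations is known [2], and their diagonal entries appear in [1].

## 4 The Inverse Problem

### 4.1 Statement of the Result

Fix lists $\lambda$ and $\mu^\sigma$ of length $n$, with $\lambda$ positive and each $\mu^\sigma$ nonnegative. Complete them to a system by setting

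$$\tau=\sum_j\lambda_j-\sum_{\sigma,j}\mu^\sigma_j,\qquad\mu^0=(\tau,0,\dots,0).$$

Suppose that $\tau>0$ and the Horn inequalities hold. If one of them is an equality, split the system into the two systems of Theorem 1(b). Both have solutions, so both satisfy their own Horn inequalities. Repeat until every system is strict.

We call the result a *splitting* and its members *pieces*. By Theorem 1(b), every complex solution of the original system is an orthogonal direct sum of solutions of the pieces. The piece that receives the entry $\tau$ of $\mu^0$ is the *root*.

Two pieces *touch* if the same positive number occurs in both of their $\lambda$ lists, or in both of their $\mu^\sigma$ lists for some letter $\sigma$. This defines a graph on the pieces.

**Theorem 5.** *The following are equivalent.*

1. *The lists $\lambda,\mu^\sigma$ are the spectral data of a real function in $\ell^2_{\mathcal R}$.*
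2. *They are the spectral data of a complex function in $\ell^2_{\mathcal R}$.*
3. *We have $\tau>0$, the Horn inequalities hold, and the graph of some splitting is connected.*

*In that case the graph of every splitting is connected, and every realizing function has $\|f\|_2^2=\tau$.*

Clearly 1 implies 2. The next two subsections prove the rest. We first note a consequence.

**Corollary 6.** *Suppose no positive entry is repeated within a list. Then the lists are spectral data if and only if $\tau>0$ and the system is strict.*

*Without this supposition, the closure of the set of spectral data of rank $n$ is the polyhedral cone of nonnegative lists satisfying $\tau\ge0$ and the Horn inequalities.*

*Proof.* Without repeated positive entries no two pieces touch, which gives the first claim.

For the second, take each $P_\sigma$ diagonal with distinct positive entries, and let $P_0$ be the all-ones matrix. This solution is irreducible, so its system is strict by Theorem 1(b). Adding any positive multiple of this system to a point of the cone gives a strict system with $\lambda$ and $\tau$ positive. Theorem 5 realizes it. ∎

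### 4.2 Necessity

Let $(C,\{T_\sigma\},x,y)$ be a connected core of a function with the given data. By Theorem 2, the matrices $C^*C$ and $T_\sigma^*T_\sigma$ have spectra $\lambda$ and $\mu^\sigma$. Taking traces in (3) gives $\tau=\|x\|^2=\|y\|^2=\|f\|_2^2>0$. So the core provides two solutions of the system:

$$(xx^*,\{T_\sigma^*T_\sigma\})\qquad\text{and}\qquad(yy^*,\{T_\sigma T_\sigma^*\}).\tag{7}$$

In particular, the Horn inequalities hold.

Suppose the graph of some splitting has a component $S$ that does not contain the root. Decompose both solutions according to the splitting. Let $E$ and $F$ project onto the summands belonging to $S$ in the first and second solution respectively. Then $E\ne0$, $Ex=0$ and $Fy=0$.

Let $B$ be the set of $\lambda$-entries of the pieces in $S$, and let $\mathbf 1_B$ be its indicator function. No other piece has a $\lambda$-entry in $B$. Hence $E=\mathbf 1_B(C^*C)$ and $F=\mathbf 1_B(CC^*)$, and so $FC=CE$.

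Similarly, let $B_\sigma$ be the set of positive $\mu^\sigma$-entries in $S$. Then $E$ differs from $\mathbf 1_{B_\sigma}(T_\sigma^*T_\sigma)$ by a projection onto a subspace of $\ker T_\sigma$. The corresponding statement holds for $F$ and $T_\sigma^*$. Therefore

$$T_\sigma E=T_\sigma\mathbf 1_{B_\sigma}(T_\sigma^*T_\sigma)=\mathbf 1_{B_\sigma}(T_\sigma T_\sigma^*)T_\sigma=FT_\sigma.$$

So $(E,F)$ is a nonzero detached part, a contradiction.

### 4.3 Construction of an Automaton

Assume condition 3. We build a real connected core by joining the pieces through their shared singular values.

Say that pieces with identical lists have the same *type*. The root is alone in its type. Order the types, root first, so that each later type touches an earlier one. For each type fix a real irreducible solution, using Theorem 1(c). Solutions of different types are inequivalent, since their spectra differ.

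We add one type at a time and maintain the following invariant: *there is a real connected core whose two solutions (7) are each orthogonally equivalent to the direct sum of the fixed solutions of all pieces added so far.* Once every type is added, Theorem 2 gives the required function.

**The root.** Let its solution be $(xx^\top,\{P_\sigma\})$, with sum $G$. Take the core $(G^{1/2},\{P_\sigma^{1/2}\},x,x)$. In a detached part, $E$ commutes with this irreducible solution by (1), and it kills $x\neq0$. So $E=0$.

**A new type.** Suppose the next type has $m$ pieces and solution $(0,\{P_\sigma\})$, with sum $G$. Let $\Omega$ be the cyclic shift on $\mathbb R^m$, and put

$$C'=G^{1/2}\otimes I,\qquad T'_\sigma=P_\sigma^{1/2}\otimes\Omega.$$

*Claim.* If $(E',F')$ is a detached part of $(C',\{T'_\sigma\},0,0)$ and $E'(\xi\otimes\mathbf e_1)=0$ for some $\xi\ne0$, then $E'=0$.

Indeed, $E'$ commutes with all $P_\sigma\otimes I$, so $E'=I\otimes E''$ by Schur's lemma. It then commutes with $C'$, so $F'=E'$. Some $P_\sigma$ is nonzero because $G\succ0$, and hence $E''$ commutes with $\Omega$. Since $E''\mathbf e_1=0$, we get $E''=0$.

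**Joining.** Let $(C,\{T_\sigma\},x,y)$ be the current core. The new type touches an earlier one. So one of the pairs $(C,C')$ or $(T_\sigma,T'_\sigma)$, call it $(M,M')$, has a common singular value $\mathfrak s>0$. Choose real unit singular vectors with $Me=\mathfrak sd$ and $M'e'=\mathfrak sd'$, where $e'$ has the form $\xi\otimes\mathbf e_1$.

In the core $(C\oplus C',\{T_\sigma\oplus T'_\sigma\},x\oplus0,y\oplus0)$, replace $M\oplus M'$ by

$$\tilde M=\begin{pmatrix}M-\frac{\mathfrak s}2\,de^\top&\frac{\sqrt3\,\mathfrak s}2\,de'^\top\\[3pt]-\frac{\sqrt3\,\mathfrak s}2\,d'e^\top&M'-\frac{\mathfrak s}2\,d'e'^\top\end{pmatrix}.$$

This is $M\oplus M'$ multiplied on the right by a rotation through $60^\circ$ in the plane of $e$ and $e'$. The rotation commutes with $M^\top M\oplus M'^\top M'$. So the replacement changes neither $\tilde M^\top\tilde M$ nor $\tilde M\tilde M^\top$. We therefore have a core with the required two solutions, and it remains to show that it is connected.

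Let $(E,F)$ be a detached part. By (1), $E$ and $F$ commute with the first and second solution respectively. In each solution the old and new blocks have no irreducible summand in common. Schur's lemma gives $E=E_1\oplus E_2$ and $F=F_1\oplus F_2$.

The off-diagonal blocks of $F\tilde M=\tilde ME$ read $F_1de'^\top=de'^\top E_2$ and $F_2d'e^\top=d'e^\top E_1$. Hence there are scalars $a,b$ with

$$F_1d=ad,\qquad E_2e'=ae',\qquad F_2d'=bd',\qquad E_1e=be.$$

Applying the upper left block to $e$ gives $a\mathfrak sd/2=b\mathfrak sd/2$, so $a=b$. The rank-one terms now cancel from both diagonal blocks, leaving $F_1M=ME_1$ and $F_2M'=M'E_2$.

Thus $(E_1,F_1)$ is a detached part of the old core, and it vanishes. This forces $a=b=0$, so $E_2e'=0$, and the Claim gives $E_2=0$. The invariant is preserved, and Theorem 5 is proved. ∎

### 4.4 Functions with the Same Spectral Data

Call spectral data *generic* if both of the following hold.

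- Each of the lists $\lambda,\mu^\sigma$ has distinct positive entries.
- For $0<r<n$, no choice of $r$ entries from every list of the system satisfies the trace identity.

These conditions exclude finitely many hyperplanes. Let $\mathcal S$ be the set of solutions over $\mathbb K$ up to simultaneous unitary conjugation, and let $\mathbb U=\{z\in\mathbb K:|z|=1\}$.

**Theorem 7.** *For generic spectral data, (7) maps the set of realizing functions onto $\mathcal S\times\mathcal S$. Each fibre is a single free orbit of $\mathbb U^{(k+1)n}$, which acts by multiplying the rank-one terms in the SVDs of $C$ and the $T_\sigma$. The set $\mathcal S$ is a compact manifold of real dimension $(k-1)\binom n2\dim_{\mathbb R}\mathbb K$.*

*Proof.* An invariant subspace would give sublists satisfying the trace identity. So every solution is irreducible.

Fix two solutions $(xx^*,\{P_\sigma\})$ and $(yy^*,\{P'_\sigma\})$, together with the vectors $x,y$. Choose unit eigenvectors $e_j$ of $P_\sigma$ and $d_j$ of $P'_\sigma$. The matrices $T$ with $T^*T=P_\sigma$ and $TT^*=P'_\sigma$ are exactly

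$$\sum_j\zeta_j\sqrt{\mu^\sigma_j}\;d_je_j^*,\qquad\zeta_j\in\mathbb U.$$

The choices for $C$ have the same form. This gives a family of cores indexed by $\mathbb U^{(k+1)n}$. All are connected, by the argument used for the root.

Every function in the fibre has a core in this family: first conjugate its two solutions to the fixed ones, then adjust the two unitaries by scalars to match $x$ and $y$. An equivalence between two members of the family commutes with both solutions, so it consists of two scalars. These fix $x$ and $y$, so they equal $1$. By Theorem 2, distinct members compute distinct functions.

For the dimension, put $b=\dim_{\mathbb R}\mathbb K$. The product of the conjugacy classes with spectra $\lambda,\mu^0,\mu^\sigma$ is compact, of dimension $b(n-1)+b(k+1)\binom n2$. Map it to the traceless Hermitian matrices by $(G,\{P_i\})\mapsto G-\sum_iP_i$.

At a solution, a matrix orthogonal to the image of the differential commutes with every $P_i$. It is therefore scalar, hence zero. So the map is a submersion there, onto a space of dimension $n-1+b\binom n2$. The unitary group modulo scalars acts freely on solutions and has dimension $(b-1)(n-1)+b\binom n2$. Subtracting these two dimensions leaves $b(k-1)\binom n2$. ∎

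## 5 The Szegő Equation on a Free Group

We now take $\mathbb K=\mathbb C$ and show that rotating singular values by phases solves a nonlinear evolution equation. No genericity is needed.

Embed $\Sigma^\star$ in the free group $\mathbb F$ on $\Sigma$, and extend functions by zero. Write $u\cdot v$ for convolution on $\mathbb F$, put $u^\dagger(g)=\overline{u(g^{-1})}$, and let $\Pi$ be restriction to $\Sigma^\star$. Consider

$$\mathrm i\,\partial_tf=\Pi(f\cdot f^\dagger\cdot f).\tag{8}$$

For one letter, $\mathbb F=\mathbb Z$ and (8) is the cubic Szegő equation of [5], written in Fourier coefficients.

Let $W$ be the space with norm $\|u\|_W^2=\sum_g(1+|g|)^4|u(g)|^2$. Haagerup's inequality [10] states that $\|u\cdot v\|_2\le2\|u\|_W\|v\|_2$. Together with $(1+|gh|)^2\le2(1+|g|)^2+2(1+|h|)^2$, it gives $\|u\cdot v\|_W\le8\|u\|_W\|v\|_W$. So the right side of (8) is locally Lipschitz on $W$, and solutions in $W$ are unique.

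**Theorem 8.** *Let $f_0\in\ell^2_{\mathcal R}$ be nonzero, with connected core $(C,\{T_\sigma\},x,y)$. The solution of (8) in $W$ with initial value $f_0$ exists for all $t\in\mathbb R$ and is computed by the core*

$$\big(Ce^{\mathrm itC^*C},\ \{T_\sigma e^{\mathrm itT_\sigma^*T_\sigma}\},\ x,\ y\big).\tag{9}$$

*Its rank and spectral data are constant. It is quasi-periodic in $W$, and $\sum_{|w|=m}|f_t(w)|^2$ decays geometrically in $m$, uniformly in $t$.*

The proof rests on a count of cancellations in the free group.

**Lemma 9.** *For $f\in\ell^2_{\mathcal R}$ and $w\in\Sigma^\star$,*

$$(f\cdot f^\dagger\cdot f)(w)=\sum_{w=ps}(HH^*H)(p,s)-\sum_{w=p\sigma s}(H_\sigma H_\sigma^*H_\sigma)(p,s).$$

*Proof.* The left side is the sum of $f(a)\overline{f(b)}f(c)$ over strings with $ab^{-1}c=w$. On the right, the first sum expands into such terms with $(a,b,c)=(pv,uv,us)$. The second expands into terms with $(a,b,c)=(p\sigma v,u\sigma v,u\sigma s)$. In both cases $ab^{-1}c=w$. The expansions converge absolutely because the matrices are Hilbert–Schmidt.

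Fix strings $a,b,c$ with $ab^{-1}c=w$. Let $l$ be the length of the longest common prefix of $b$ and $c$, and $r$ the length of the longest common suffix of $a$ and $b$. Then $l+r\ge|b|$, since otherwise an inverse letter would survive in the reduced form of $ab^{-1}c$.

The triple occurs in the first sum once for each factorization $b=uv$ with $|u|\le l$ and $|v|\le r$. There are $l+r-|b|+1$ of these. It occurs in the second sum once for each factorization $b=u\sigma v$ with $|u|<l$ and $|v|<r$. There are $l+r-|b|$ of these. The difference is one. ∎

*Proof of Theorem 8.* Replace each $M\in\{C,T_\sigma\}$ by $M\phi_M(M^*M)$, where $\phi_M$ is a function of modulus one on the spectrum of $M^*M$. This preserves $M^*M$ and $MM^*$, so the result is a core. By (1) it has the same detached parts, so it is connected.

These cores form a compact family parametrized by a torus, and (9) follows a one-parameter subgroup. Theorem 2 shows that the rank and spectral data are constant on the family. Lemma 3 gives the uniform decay. Hence (4) maps the torus continuously into $W$, and the function $f_t$ computed by (9) is quasi-periodic.

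It remains to verify (8). Let all matrices now denote their values at time $t$. Differentiating (4) and using (5),

$$\partial_tf(w)=-\sum_{w=ps}u_p\dot Cv_s+\sum_{w=p\sigma s}u_p\dot T_\sigma v_s.$$

Here $\dot C=\mathrm iCC^*C$ and $\dot T_\sigma=\mathrm iT_\sigma T_\sigma^*T_\sigma$. Since $U^*U=V^*V=I$, we have $u_pCC^*Cv_s=(HH^*H)(p,s)$, and likewise for $T_\sigma$ and $H_\sigma$. By Lemma 9, equation (8) holds at each $w$. Its right side is continuous in $W$, so it also holds in $W$. ∎

## 6 Technical Discussions

### 6.1 One Letter, and Two States

For $k=1$ a solution is a rank-one perturbation, so the Horn inequalities amount to $\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\mu_n$. The lists of the root interlace strictly. Every other piece has size one, with equal entries in $\lambda$ and $\mu$.

The graph is connected exactly when each such value also occurs in the root. This says that every maximal run of equal positive terms has odd length, which is the condition of [7]. In Theorem 7 the set $\mathcal S$ is a point, and one recovers the tori of [6]. For $k,n\ge2$, by contrast, generic data are shared by a continuum of real functions.

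For $n=2$ and any alphabet, consider the $k+2$ numbers $\tau$, $\lambda_1-\lambda_2$ and $\mu^\sigma_1-\mu^\sigma_2$. The Horn inequalities say that each is at most the sum of the others, so that they are the sides of a polygon. Degenerate polygons are decided by the graph. Over $\{a,b\}$, take

$$\lambda=(c,1),\qquad\mu^a=(\tfrac14,0),\qquad\mu^b=(c,0),\qquad c\ge1.\tag{10}$$

This system splits into two pieces of size one, with $\lambda$-entries $1$ and $c$. It is realized for $c=1$ and for no larger $c$.

### 6.2 Absolute Convergence

The paper [1] works with absolutely convergent rational functions. Theorem 5 does not characterize the data of this smaller class. In fact, spectral data do not determine membership in it.

Let $O$ be a non-diagonal orthogonal $2\times2$ matrix, and consider

$$C=I,\qquad T_a=\tfrac12O\mathbf e_1\mathbf e_1^\top,\qquad T_b=O\mathbf e_2\mathbf e_2^\top,\qquad x=\tfrac{\sqrt3}2\mathbf e_1,\qquad y=Ox.$$

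This core is connected, since a detached part has $E=F$ and kills the independent vectors $x$ and $y$. Its data are (10) with $c=1$.

If $O$ swaps the coordinates, then $f$ takes the value $\frac34\,2^{-m}$ on $b(ab)^m$ and vanishes elsewhere. So it is a multiple of a probability distribution. If $O$ is the rotation through $45^\circ$, then

$$\sum_{|w|=m}|f(w)|=\frac3{4\sqrt2}\left(\frac3{2\sqrt2}\right)^m\longrightarrow\infty.$$

## 7 Conclusions and Future Work

A square-summable rational function is described by two solutions of one eigenvalue problem for sums of Hermitian matrices, joined along their eigenspaces. This description determines which singular values occur, identifies the functions sharing generic data, and solves the Szegő equation on a free group for such functions.

We have not determined the spectral data of absolutely convergent or stochastic rational functions. The problem for infinite rank over several letters also remains open. In that setting Lemma 3 needs a replacement, because its proof uses finite traces.

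## References

1. B. Balle, P. Panangaden, D. Precup. A canonical form for weighted automata and applications to approximate minimization. LICS 2015.
2. B. Balle, P. Panangaden, D. Precup. Singular value automata and approximate minimization. *Math. Structures Comput. Sci.* 29 (2019). arXiv:1711.05994.
3. B. Balle, X. Carreras, F. Luque, A. Quattoni. Spectral learning of weighted automata. *Machine Learning* 96 (2014).
4. W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.* 37 (2000).
5. P. Gérard, S. Grellier. The cubic Szegő equation. *Ann. Sci. Éc. Norm. Supér.* 43 (2010).
6. P. Gérard, S. Grellier. Invariant tori for the cubic Szegő equation. *Invent. Math.* 187 (2012).
7. P. Gérard, S. Grellier. Multiple singular values of Hankel operators. arXiv:1402.1716.
8. P. Gérard, S. Grellier. An explicit formula for the cubic Szegő equation. *Trans. Amer. Math. Soc.* 367 (2015).
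9. P. Gérard, A. Pushnitski, S. Treil. An inverse spectral problem for non-compact Hankel operators with simple spectrum. arXiv:2211.00965.
10. U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50 (1979).
11. A. Klyachko. Stable bundles, representation theory and Hermitian operators. *Selecta Math.* 4 (1998).
12. A. Knutson, T. Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *J. Amer. Math. Soc.* 12 (1999).
13. S. Krämer. A geometric description of feasible singular values in the tensor train format. arXiv:1701.08437.
14. Z. Liang, S. Treil. A dynamical system approach to the inverse spectral problem for Hankel operators: the general case. arXiv:2204.00115.
15. A. Megretskii, V. Peller, S. Treil. The inverse spectral problem for self-adjoint Hankel operators. *Acta Math.* 174 (1995).
16. R. Sun. The matrix Szegő equation. arXiv:2309.12136.

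## Appendix A. Proof of Theorem 1(b) and (c)

The arguments are the usual ones behind [4, 11]: Rayleigh traces for (b) and a Kempf–Ness minimization for (c).

We first symmetrize the problem. Put $X_\infty=\sum_iP_i$ and $X_i=-P_i$, and let $i$ now range over $\Sigma_0\cup\{\infty\}$. The prescribed spectra are the lists $\nu^\infty=\lambda$ and $\nu^i_j=-\mu^i_{n+1-j}$. Write a Horn tuple as $K_\infty=J$ and $K_i=\{n+1-j:j\in I_i\}$. A solution then satisfies $\sum_iX_i=0$, and (2) becomes $\sum_i\sum_{j\in K_i}\nu^i_j\le0$.

For a complete flag $\mathcal F$ and a subspace $L\subset\mathbb C^n$, let $\operatorname{pos}(L,\mathcal F)$ be the set of $j$ with $L\cap\mathcal F_j\ne L\cap\mathcal F_{j-1}$. Compare sets of equal size elementwise in increasing order. We use two facts from Schubert calculus [4].

- **(S1)** For every Horn tuple and all flags $\mathcal F^i$, some $L$ has $\operatorname{pos}(L,\mathcal F^i)\le K_i$ for all $i$. This holds because the product of the corresponding Schubert classes is nonzero.
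- **(S2)** For a nonempty Zariski-open set of tuples of flags, every proper nonzero $L$ admits a Horn tuple with $K_i\le\operatorname{pos}(L,\mathcal F^i)$ for all $i$. This follows from Kleiman's transversality theorem and Pieri's rule.

**Proof of (b).** Apply (S1) to flags of eigenvectors of the $X_i$, ordered by decreasing eigenvalue. Fix $i$ and write $K_i=\{\kappa_1<\dots<\kappa_r\}$. Choose an orthonormal basis of $L$ with $l_a\in\mathcal F^i_{\kappa_a}$.

Then $l_a^*X_il_a\ge\nu^i_{\kappa_a}$, with equality only if $l_a$ is an eigenvector for that value. Summing over $a$ and $i$ gives $0\ge\sum_i\sum_{j\in K_i}\nu^i_j$. If equality holds, $L$ is invariant under every $X_i$, with the stated eigenvalues. Its orthogonal complement carries the remaining ones. ∎

**Proof of (c).** Real flags are Zariski dense, so we may choose real flags as in (S2). Set $c^i_j=\nu^i_j-\nu^i_{j+1}$, with $\nu^i_{n+1}=0$. Then $c^i_j\ge0$ for $j<n$, and the trace identity says $\sum_{i,j}jc^i_j=0$. By strictness, every proper nonzero $L\subset\mathbb C^n$ satisfies

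$$\theta(L):=\sum_{i,j}c^i_j\dim(L\cap\mathcal F^i_j)=\sum_i\sum_{j\in\operatorname{pos}(L,\mathcal F^i)}\nu^i_j<0.\tag{11}$$

Let $B_{ij}$ be a real $n\times j$ matrix whose columns span $\mathcal F^i_j$. For real $Z\succ0$ define

$$\Phi(Z)=\sum_{i,j}c^i_j\log\det(B_{ij}^\top ZB_{ij}).$$

This function is invariant under scaling of $Z$. We show that it tends to infinity on $\{\det Z=1\}$, where the terms with $j=n$ are constant.

Let $Z_m=O_m^\top\exp(t_m\operatorname{diag}\xi_m)O_m$ with $t_m\to\infty$. Here $O_m$ is orthogonal, and $\xi_m$ is a non-increasing unit vector with sum zero. Pass to a subsequence with $O_m\to O$ and $\xi_m\to\xi$.

Let $S_{ij}$ be the lexicographically first set of $j$ independent rows of $OB_{ij}$. Let $L_h$ be the kernel of the first $h$ rows of $O$. Exactly $\dim(L_h\cap\mathcal F^i_j)$ elements of $S_{ij}$ exceed $h$. Keep only the term indexed by $S_{ij}$ in the Cauchy–Binet formula, and sum by parts:

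$$\liminf_m\frac{\Phi(Z_m)}{t_m}\ge\sum_{i,j}c^i_j\sum_{h\in S_{ij}}\xi(h)=-\sum_{h<n}\big(\xi(h)-\xi(h+1)\big)\theta(L_h)>0.$$

So $\Phi$ attains its minimum at some $Z$. Applying $Z^{1/2}$ to all the flags preserves (11) and moves the minimum to $I$.

Let $\Pi^i_j$ project onto $\mathcal F^i_j$, and put $X_i=\sum_jc^i_j\Pi^i_j$. This is a real symmetric matrix with spectrum $\nu^i$. The gradient of $\Phi$ at $I$ is $\sum_iX_i$, which therefore vanishes. So the $X_i$ form a real solution.

Whenever $c^i_j\ne0$, the space $\mathcal F^i_j$ is a spectral subspace of $X_i$. A proper nonzero invariant subspace $L\subset\mathbb C^n$ would thus satisfy $\theta(L)=\sum_i\operatorname{tr}(X_i|_L)=0$, contradicting (11). ∎
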